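# How Little Coverage Does an Offline Zero-Sum Markov Game Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unilateral concentration asks a dataset to cover every deviation of either player from a Nash equilibrium (NE). It is widely regarded as necessary for offline two-player zero-sum Markov games. We ask how few action pairs *any* coverage assumption can demand and still permit learning an approximate NE. For one-step games with $A$ and $B$ actions and constant accuracy, the answer is $\min\{A,B\}$ up to logarithmic factors. The upper bound covers the deviations of only one player, and it extends to Markov games. With a public random seed the answer becomes polylogarithmic. We give a randomized rule that selects an $\epsilon$-NE such that covering this single strategy pair, with concentrability $C$, permits learning from $C\cdot\mathrm{poly}(S,H,1/\epsilon,\log AB)$ episodes. This holds even if the exploration policy is chosen with knowledge of the seed. Without a public seed, every selection rule needs a number of samples polynomial in $\min\{A,B\}$, already for $C=2$.

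## 1 Introduction

Offline reinforcement learning (RL) works from a fixed dataset, so every guarantee rests on an assumption about what the dataset contains. With one agent, it is enough to cover an optimal policy (Jin et al., 2021; Rashidinejad et al., 2021). This costs one action per state, however many actions there are.

Games appear to need much more. Cui and Du (2022a) showed that covering an NE of a zero-sum Markov game is insufficient, and that covering all its unilateral deviations is sufficient. Their condition has become the standard one. It involves every action of both players, and its coefficient $C^*$ is at least $\max\{A,B\}$.

The two assumptions differ in kind. Under unilateral concentration the data *certify* the output. Single policy concentration certifies nothing, since an unseen action could be better, and the learner succeeds by relying on the assumption. A learner in a game may do the same. Cui and Du note in a footnote that assumptions are only partially ordered, so there could be other minimal ones. This suggests comparing all assumptions by how much they demand:

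> *Among all coverage assumptions that permit learning an approximate NE, how few action pairs can one require?*

### 1.1 Main Contributions

Let $S$ be the number of states, $H$ the horizon, and $m=\min\{A,B\}$. The *width* of an assumption is the number of action pairs per state that it requires.

- First, every sufficient assumption, however it is defined, has width $\Omega(m/\sqrt{\log m})$ at some one-step game (Theorem 3.1).

- Second, this is tight up to logarithms, because **the deviations of one player suffice**. In one-step games, width $O(m\log m/\epsilon^2)$ is attainable, unilateral concentration is not minimal, and no weakest sufficient assumption exists. For Markov games we give a one-sided assumption and determine the dependence of its sample complexity on $\epsilon$, which is $\epsilon^{-6}$ (Theorem 4.4 and Proposition 4.5).

- Third, **single strategy concentration suffices for a suitably selected $\epsilon$-NE**. The selection uses a random seed known to the learner, and the sample complexity is polylogarithmic in $A$ and $B$ (Theorem 4.6). Theorem 3.1 shows that this is impossible if the seed is absent or hidden.

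For one-step games with constant accuracy and confidence, the results are as follows.

| Assumption | Width |
|---|---|
| Unilateral concentration | between $A+B-1$ and $AB$ |
| Any sufficient assumption, at its worst game | $\Omega(m/\sqrt{\log m})$ |
| One-sided coverage, at every game | $O(m\log m)$ |
| One selected strategy pair, at every game for most seeds | $O(\log^2 AB)$ |

**Main Techniques.** Pessimism identifies the winner of a comparison as soon as the winner is covered. If a game is solved by a short sequence of best responses, a learner can therefore *replay* the sequence from data on the winners alone. Random perturbations make the sequence short and make each comparison tolerate estimation error. The one-sided result reads both strategies from one player's pessimistic game, and uses strong convexity to control the other player's strategy. For the lower bound we combine the data demanded by many different games. We neutralize every row or column that receives too much data, so that the value stays undetermined.

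### 1.2 Related Work

**Offline zero-sum Markov games.** Unilateral coverage is due to Cui and Du (2022a) and Zhong et al. (2022). Cui and Du (2022b) reduced the factor $AB$ in the sample complexity to $A+B$. Yan et al. (2022) obtained the minimax rate for discounted games under a clipped version of $C^*$. Zhang et al. (2023) observed that the necessity argument leaves room for relaxations, and gave a guarantee that depends on selected deviations. These methods all compute an upper bound on the duality gap from the data. In a tabular game this generally requires seeing every action, and our results go below that barrier. Recent fast rates for KL-regularized games also assume unilateral coverage (Zhang et al., 2026; Chen et al., 2026). Our bounds improve on this literature in the coverage required and in the dependence on $A,B$. They are worse in $S$, $H$ and $\epsilon$.

**Teaching and computing equilibria.** We require assumptions to survive the addition of data. This is the collusion-freeness condition of Goldman and Mathias (1996), studied for concept classes by Kirkpatrick et al. (2019). Rerunning an algorithm on a superset of the examples it used is the idea of stable sample compression (Bousquet et al., 2020). The dynamics we replay come from Freund and Schapire (1999) and Grigoriadis and Khachiyan (1995); Dziwoki and Horčík (2025) analyze the latter in its perturbed best-response form. Shared randomness and random thresholds are tools of replicable learning (Impagliazzo et al., 2022). We also use entropy smoothing (Nesterov, 2005) and sparsification by sampling (Althöfer, 1994; Lipton and Young, 1994). Our lower bound adapts the elimination argument behind $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$ (Cai, 2007; see also Fortnow et al., 2008).

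## 2 Preliminaries

### 2.1 Two-Player Zero-Sum Markov Games

A game $G$ has $S$ states, horizon $H$ and a fixed initial state $s_1$. The max player has $A\ge2$ actions (rows) and the min player has $B\ge2$ actions (columns). The transitions $P_h(\cdot\mid s,a,b)$ and the deterministic rewards $r_h(s,a,b)\in[0,1]$ are unknown. A *bandit game* has $H=S=1$.

Strategies are Markov unless stated otherwise. In Section 4.3 a player may also use a *mixture*, privately drawing a Markov strategy at the start of the episode. Let $V_h^{\mu,\nu}$ be the value function of a pair and $V_h^*$ the NE value. Let $V_h^{*,\nu}$ and $V_h^{\mu,*}$ be the best-response values, where the response may depend on the history. The duality gap is
$$\mathrm{Gap}(\mu,\nu)=V_1^{*,\nu}(s_1)-V_1^{\mu,*}(s_1).$$
An *$\epsilon$-NE* is a pair with gap at most $\epsilon$.

### 2.2 Offline Data and Coverage Assumptions

The dataset consists of $n$ independent episodes of an unknown exploration policy $\rho$, which may correlate the players. Let $d_h^\pi(s,a,b)$ be the probability of $(s,a,b)$ at step $h$ under $\pi$. A tuple is *covered* if $d_h^\rho(s,a,b)>0$. The single strategy concentrability of $\pi$ is
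$$C(\pi,\rho)=\max_{h,s,a,b}\frac{d_h^\pi(s,a,b)}{d_h^\rho(s,a,b)},$$
with $0/0=0$. We say $\pi$ is covered if this is finite. *Unilateral concentration* holds if, for some NE $(\mu^*,\nu^*)$, all pairs $(\mu^*,\nu)$ and $(\mu,\nu^*)$ are covered.

**Definition 2.1.** Fix $S,A,B,H$. A *coverage assumption* is a class $\mathcal X$ of pairs $(G,\rho)$ that is closed under enlarging the set of covered tuples.

- It is *$\epsilon$-sufficient* if some algorithm, for every $(G,\rho)\in\mathcal X$ and all large enough $n$, outputs an $\epsilon$-NE with probability at least $2/3$.
- Its *width at $G$* is the least $k$ such that some $(G,\rho)\in\mathcal X$ covers at most $k$ action pairs at every $(h,s)$. The width is infinite if there is no such $\rho$.

Single policy concentration in an MDP has width $1$. Unilateral concentration has width at least $A+B-1$ at every game.

**Notations.** We write $c$ for positive universal constants, $\vee$ and $\wedge$ for entrywise maximum and minimum, and $\iota=\log(8SABH/\delta)$. For a matrix $Q$ and mixed actions $x,y$, let $Q(x,y)=x^\top Qy$. Throughout, $\epsilon,\delta\in(0,1)$.

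## 3 Impossibility Results

A pair of hard games can refute one given assumption. To refute all assumptions of small width, we have to build the hard games adaptively.

**Theorem 3.1.** Consider $A\times B$ bandit games.

**(a)** Every $0.1$-sufficient coverage assumption has width at least $c\,m/\sqrt{\log m}$ at some game.

**(b)** Let a rule select a strategy pair $\pi(G)$ for each game, either deterministically or with randomness hidden from the learner. Suppose an algorithm that sees only $n$ samples outputs a $0.1$-NE with probability at least $2/3$, for every $G$ and every way of choosing $\rho$ with $C(\pi(G),\rho)\le2$. Then $n\ge c\sqrt m/(\log m)^{1/4}$.

Let $N=A-1$. We use games whose last row is constantly $1/2$ and whose other entries lie in $\{0,1\}$. Call such a game *high* if every column has at most $N/10$ zeros, and *low* if every row has at most $B/10$ ones.

A high game has value at least $0.9$, while a strategy with mass at least $1/2$ on the last row guarantees at most $0.75$. A low game has value at least $0.5$, while a strategy with mass below $1/2$ on the last row earns at most $0.3$ against a uniform column. Say that an algorithm *answers high* if its output puts mass below $1/2$ on the last row. Every $0.1$-NE gives the correct answer.

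A *record* is a list of $k$ triples $(a,b,v)$ with $v\in\{0,\frac12,1\}$. It is *true of* $G$ if $r(a,b)=v$ for each triple. There are $(3AB)^k$ records.

**Lemma 3.2.** Let $\varphi$ map pairs of records to $[0,1]$, and suppose that:

1. each high $G$ has a distribution over records $p$ true of $G$ such that $\mathbb E_p\varphi(p,q)\ge0.6$ for every $q$ true of $G$;
2. each low $G$ has a distribution over records $q$ true of $G$ such that $\mathbb E_q\varphi(p,q)\le0.4$ for every $p$ true of $G$.

Then $k\ge c\,m/\sqrt{\log m}$.

*Proof.* Let $L=\lfloor100k\log(3AB)\rfloor+1$. We derive a contradiction from
$$k\le\min\{N,B\}/40\qquad\text{and}\qquad 2Lk\le NB/1600.\tag{1}$$
The failure of either inequality gives the claim, since $AB/\log(3AB)\ge m^2/\log(3m^2)$.

*The process.* We maintain a partial game $R$, initially blank outside its last row, and two lists of records $\mathcal P,\mathcal Q$, initially empty. A record is *alive* if it is true of some $0/1$ completion of $R$. Alive records have weights
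$$\Phi(p)=\prod_{q\in\mathcal Q}\Big(1+\frac{\varphi(p,q)-1/2}{5}\Big),\qquad \Psi(q)=\prod_{p\in\mathcal P}\Big(1+\frac{1/2-\varphi(p,q)}{5}\Big),$$
and all other records have weight zero.

In each of $2L$ rounds, consider the mean of $\varphi(p,q)$ for independent $p\propto\Phi$ and $q\propto\Psi$. If it is at most $1/2$, some alive $q$ has $\mathbb E_{p\propto\Phi}\varphi(p,q)\le1/2$, and we append it to $\mathcal Q$. Otherwise some alive $p$ has $\mathbb E_{q\propto\Psi}\varphi(p,q)>1/2$, and we append it to $\mathcal P$.

Write the appended record into $R$, and *mark* those of its entries that were blank. Then fill with ones the blanks of every column that has at least $N/40$ marks. After that, fill with zeros the blanks of every row that has at least $B/40$ marks.

Appending does not increase either total weight, and neither does extending $R$. Both totals therefore stay at most $(3AB)^k$.

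*Both completions remain available.* A filled column receives no more marks, so each column has at most $N/40+k\le N/20$ marks. There are at most $2Lk$ marks in all, so by (1) at most $N/40$ rows are filled. Each column thus has at most $3N/40$ zeros, and completing $R$ with ones gives a high game. Symmetrically, completing $R$ with zeros gives a low game.

*The contradiction.* One list has length $\ell\ge L$. Suppose it is $\mathcal Q$; the other case is symmetric. Every $q\in\mathcal Q$ is true of the high completion. By condition 1, some $p$ true of that game, and hence alive, satisfies $\sum_{q\in\mathcal Q}(\varphi(p,q)-\frac12)\ge0.1\ell$. Since $\log(1+z)\ge z-z^2$ for $|z|\le0.1$,
$$\log\Phi(p)\ge0.02\ell-0.01\ell>k\log(3AB).$$
This contradicts the bound on the total weight. ∎

*Proof of Theorem 3.1.* For records $p,q$ true of a common game, let $\varphi_n(p,q)$ be the probability that the algorithm answers high on $n$ independent uniform draws from their $2k$ triples. For other pairs set $\varphi_n=1/2$.

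(a) Suppose the width is at most $k$ at every game. For each $G$, list a covered set that attains the width as a record, repeating triples if necessary. The assumption still holds when any other true record is added. So $\varphi=\liminf_n\varphi_n$ satisfies the conditions of Lemma 3.2.

(b) Let $k=2n^2$. For a high $G$, draw $\pi(G)$ and form $p$ from $k$ independent draws of $d^{\pi(G)}$. Fix $q$ true of $G$, and let $\rho=\frac12d^{\pi(G)}+\frac12\mathrm{Unif}(q)$. Then $C(\pi(G),\rho)\le2$.

The $n$ draws from $(p,q)$ can be coupled to equal $n$ independent samples from $\rho$, unless some position of $p$ is drawn twice. That event has probability at most $\binom n2/(4k)\le1/16$. Hence $\mathbb E_p\varphi_n(p,q)\ge2/3-1/16>0.6$. Low games are symmetric, and Lemma 3.2 gives $2n^2\ge c\,m/\sqrt{\log m}$. ∎

## 4 Provably Efficient Algorithms without Unilateral Concentration

Exchanging the players if necessary, we assume $B\le A$.

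### 4.1 Bandit Games

We begin with the simplest form of replay. It matches Theorem 3.1(a) up to logarithms.

**Proposition 4.1.** Some $\epsilon$-sufficient assumption has width at most $m\lceil\log m/(2\epsilon^2)\rceil$ at every bandit game.

*Proof.* Let $T=\lceil\log B/(2\epsilon^2)\rceil$ and $\lambda=\sqrt{8\log B/T}$. For $t\le T$, let $\nu_t(b)\propto\exp(-\lambda\sum_{i<t}r(a_i,b))$, and let $a_t$ be the best response to $\nu_t$ of least index. Write $\bar\mu,\bar\nu$ for the time averages. By Lemma D.2,
$$\max_a r(a,\bar\nu)\le\frac1T\sum_t r(a_t,\nu_t)\le\min_b r(\bar\mu,b)+\epsilon.$$

The assumption is that $(\bar\mu,\nu)$ is covered for all $\nu$, that is, rows $a_1,\dots,a_T$ are fully covered. The learner runs the same procedure on its fully observed rows. Once these include $a_1,\dots,a_T$, induction on $t$ shows that it produces the same sequence. ∎

When the NE is unique, half of unilateral concentration already determines it.

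**Proposition 4.2.** Let $\mathcal X_{\rm row}$ consist of the bandit instances that satisfy unilateral concentration, together with those that have a unique NE and cover $(\mu^*,\nu)$ for all $\nu$. Define $\mathcal X_{\rm col}$ symmetrically. Both are $0$-sufficient and strictly weaker than unilateral concentration. For $\epsilon<1/4$, no $\epsilon$-sufficient assumption contains both.

*Proof.* Consider $\mathcal X_{\rm row}$, and suppose all covered pairs have been seen. Form two matrices by filling the unseen entries with zeros and with ones. If their values agree, output a maximin strategy of the first and a minimax strategy of the second. This pair is an NE, and the values do agree under unilateral concentration.

Otherwise, output an NE of the subgame formed by the fully observed rows. This subgame has $(\mu^*,\nu^*)$ as an NE, so its optimal max strategies are optimal in $G$ and equal $\mu^*$. Every matrix game has an NE at which each unused row earns strictly less than the value (strict complementarity; Goldman and Tucker, 1956). By uniqueness this holds at $(\mu^*,\nu^*)$. If $\nu$ is optimal in the subgame, then $(1-t)\nu^*+t\nu$ is therefore optimal in $G$ for small $t>0$. Thus $\nu=\nu^*$.

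Now take the hard games of Cui and Du (2022a),
$$\begin{pmatrix}1/4&1/2\\0&3/4\end{pmatrix},\qquad\begin{pmatrix}1/4&1/2\\1&3/4\end{pmatrix}.$$
Pad them with columns of ones and then rows of zeros, and cover everything except entry $(2,1)$. They have strict saddle points, and hence unique equilibria, at $(1,1)$ and $(2,2)$. The first lies in $\mathcal X_{\rm row}$, the second lies in $\mathcal X_{\rm col}$, and neither satisfies unilateral concentration.

Their datasets have the same law. For any $(\mu,\nu)$, test the deviations to row and column 1 in the first game, and to row and column 2 in the second. The two row deviations earn at least $5/4$ in total, and the two column deviations concede at most $3/4$ in total. So the gaps sum to at least $1/2$. ∎

This is consistent with the hardness theorem of Cui and Du. Their two games lack deviations of *different* players, and the difficulty is in not knowing which player's deviation is missing.

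### 4.2 One-Sided Concentration in Markov Games

Stochastic transitions make payoffs noisy, so we need a selection that is stable under estimation error. We obtain one by regularizing the min player. Fix $\eta>0$, and let $\mathcal R(y)=\eta\,\mathrm{KL}(y\,\|\,\mathrm{Unif})$. For $v\in\mathbb R^B$ define
$$\operatorname{smin}(v)=\min_y\{\langle v,y\rangle+\mathcal R(y)\}.$$
The minimizer is the logit response $y_v\propto e^{-v/\eta}$. Set $U_{H+1}=0$ and
$$Q_h=r_h+P_hU_{h+1},\qquad U_h(s)=\max_x\operatorname{smin}\big(Q_h(s,x,\cdot)\big).$$
Let $\nu_h^\eta(s)$ minimize $\max_xQ_h(s,x,y)+\mathcal R(y)$ over $y$. By the minimax theorem, this minimum is $U_h(s)$.

Call $\tilde\mu$ *$\xi$-optimal* if it attains every maximum defining $U_h(s)$ to within $\xi$. Let $K$ be its largest support size at any $(h,s)$.

**Definition 4.3** (One-sided concentrability). Let $\pi[\mu,\nu,h]$ play $(\mu,\nu^\eta)$ before step $h$ and $(\tilde\mu,\nu)$ from step $h$ on. Define
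$$C_1=\sup_{\mu,\nu}\ \max_{h\le t\le H}\ \max_{s,a,b}\frac{d_t^{\pi[\mu,\nu,h]}(s,a,b)}{d_t^\rho(s,a,b)}.$$

Only rows used by $\tilde\mu$ appear in the numerator. The data must visit the *states* that follow a deviation of the max player, but need not contain the deviating actions. For $H=1$, we have $C_1=\max_{a,b}\tilde\mu(a)/\rho(a,b)$.

Let $n_h$, $\widehat r_h$ and $\widehat P_h$ be the visit counts, observed rewards and empirical transitions. At unseen tuples, take $\widehat r_h=0$ and $\widehat P_h$ uniform. With $u_h=1\wedge\sqrt{S\iota/n_h}$, define
$$\underline{\mathcal T}_hV=(\widehat r_h+\widehat P_hV-Hu_h)\vee0,\qquad\overline{\mathcal T}_hV=(\widehat r_h+\widehat P_hV+Hu_h)\wedge(H-h+1).$$

**Algorithm 1: One-Sided Pessimistic Value Iteration.** Set $\underline U_{H+1}=0$. For $h=H,\dots,1$, set $\underline Q_h=\underline{\mathcal T}_h\underline U_{h+1}$, and at each state $s$:

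1. Let $\widehat\mu_h(s)$ maximize the concave function $x\mapsto\operatorname{smin}(\underline Q_h(s,x,\cdot))$, and let $\underline U_h(s)$ be the maximum.
2. Let $\widehat\nu_h(s)$ be the logit response to $\underline Q_h(s,\widehat\mu_h(s),\cdot)$.

Output $(\widehat\mu,\widehat\nu)$.

**Theorem 4.4.** For any $\xi$-optimal $\tilde\mu$, with probability at least $1-\delta$,
$$\mathrm{Gap}(\widehat\mu,\widehat\nu)\le H\eta\log B+\mathcal E+\sqrt{\frac{H^3\mathcal E}{2\eta}},\qquad\mathcal E=H\xi+6SH^2\sqrt{\frac{C_1K\iota}{n}}.$$
In particular, take $\eta=\epsilon/(3H\log B)$ and $\xi=\eta\epsilon^2/(9H^4)$. Then $O(C_1KS^2H^{12}\iota\log^2B/\epsilon^6)$ episodes give an $\epsilon$-NE. The assumption that $C_1<\infty$ for some $\xi$-optimal $\tilde\mu$ has width at most $m\cdot\mathrm{poly}(H,1/\epsilon,\log m)+S$ at every game.

*Proof sketch.* Coverage of $\tilde\mu$ makes $U_h-\underline U_h$ small. This difference also bounds $\eta\,\mathrm{KL}(\nu_h^\eta\|\widehat\nu_h)$. So $\widehat\nu$ is close to $\nu^\eta$ as a distribution, and it is safe even against rows absent from the data. See Appendix B. ∎

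The exponent of $\epsilon$ cannot be improved under this assumption.

**Proposition 4.5.** Let $\eta\le1/8$ and $\epsilon\le1/18$. Learning an $\epsilon$-NE with probability $2/3$ on all instances with $H=S=B=2$, $A=3$, $\xi=0$ and $C_1\le6$ requires $n\ge c/(\eta^2\epsilon^4)$.

### 4.3 Single Strategy Concentration with a Public Seed

We now drop coverage of arbitrary deviations for both players. The parameters are
$$T=\Big\lceil\frac{576H^4\iota}{\epsilon^2}\Big\rceil,\qquad\lambda=\frac1H\sqrt{\frac{8\iota}{T}},\qquad\theta_0=\frac{\epsilon}{8SH^2},\qquad\tau=\frac{\epsilon}{4H}.$$
The seed $\omega$ consists of a threshold $\theta$, uniform on $[\theta_0,2\theta_0]$, and standard Gumbel variables $g_{h,s,t,a}$ and $g'_{h,s,t,b}$ for $t\le T$. All of these are independent.

For matrices $Q,Q'$, the perturbed fictitious play procedure $\mathrm{Play}_{h,s}(Q,Q')$ computes, for $t=1,\dots,T$,
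$$a_t=\arg\max_a\Big\{g_{h,s,t,a}+\lambda\sum_{i<t}Q(a,b_i)\Big\},\qquad b_t=\arg\max_b\Big\{g'_{h,s,t,b}-\lambda\sum_{i<t}Q'(a_i,b)\Big\}.\tag{2}$$
It returns the empirical distributions of the two sequences.

**The selection rule.** Let $p_h(s)$ be the largest probability with which the players can jointly reach $s$ at step $h$. Fix a deterministic Markov pair $\sigma^{h,s}$ attaining it. Call $(h,s)$ *significant* if $p_h(s)\ge\theta$.

Set $W_{H+1}=0$. For $h=H,\dots,1$, let $Q_h^\omega=r_h+P_hW_{h+1}$, and at significant states set
$$(\mu_h^\omega(s),\nu_h^\omega(s))=\mathrm{Play}_{h,s}\big(Q_h^\omega(s),Q_h^\omega(s)\big),\qquad W_h(s)=Q_h^\omega\big(s,\mu_h^\omega(s),\nu_h^\omega(s)\big).$$
At other states both players take their first action, and $W_h(s)=0$.

The selected pair $\pi^\omega(G)$ adds rare trembles to $(\mu^\omega,\nu^\omega)$. Independently, with probability $\tau$, each player draws a uniform $(h,s)$ and follows its own part of $\sigma^{h,s}$ before step $h$. At all other times it follows $\mu^\omega$ or $\nu^\omega$.

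**The learner.** Algorithm 2, given in Appendix A, estimates the significant states and reruns (2). It uses a lower estimate for the max player and an upper estimate for the min player. It runs in polynomial time and needs neither $\rho$ nor the concentrability.

**Theorem 4.6.** For every game $G$, the following hold with probability at least $1-\delta$ over $\omega$.

1. The pair $\pi^\omega(G)$ is an $\epsilon$-NE, in which each player uses at most $T+SH$ actions at each $(h,s)$.
2. For every exploration policy $\rho$, possibly depending on $G$ and $\omega$, and every
$$n\ge c\,C(\pi^\omega(G),\rho)\,\frac{S^8H^{30}\iota^7}{\epsilon^{13}\delta^2},$$
Algorithm 2 outputs exactly $(\mu^\omega,\nu^\omega)$ with probability at least $1-\delta$ over the data. This pair is a Markov $\epsilon/2$-NE.

*Proof sketch.* For most seeds, every comparison in (2) is won by an inverse-polynomial margin. The winner's score involves only pairs $(a_i,b_j)$, and the selected equilibrium itself plays all of these. Its score is therefore estimated accurately. Pessimism can only lower the scores of its competitors, whether or not they are covered. So the learner finds the same winner each time. See Appendix C. ∎

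**Remark 4.7.** The exponents are not optimized. In bandit games the trembles have no effect, and the learner can use the observed rewards exactly, filling unseen entries with $0$ for the max player and $1$ for the min player. It then only needs to see the at most $T^2$ selected pairs. This takes $CT^2\log(T^2/\delta)$ samples, where $C=C(\pi^\omega(G),\rho)$ and $T=O(\iota/\epsilon^2)$.

**Remark 4.8.** Let $\delta\le1/3$. Each seed defines an $\epsilon$-sufficient assumption: the two conclusions of the theorem hold for $G$, and $\pi^\omega(G)$ is covered. At any given game its width is at most $(T+SH)^2$ for most seeds. By averaging, for every prior over games some fixed seed works with prior probability at least $1-\delta$. For $\epsilon\le0.1$, Theorem 3.1 shows that no seed achieves polylogarithmic width at all games.

## 5 Conclusion

Learning an equilibrium under a coverage assumption can take much less data than certifying one. In bandit games, an assumption that applies to every game must demand $\widetilde\Theta(\min\{A,B\})$ action pairs, and one player's deviations are enough. With a public seed, covering one approximate equilibrium is enough in general Markov games, and the sample complexity is polylogarithmic in the number of actions.

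Several questions remain. The optimal dependence on $S$, $H$ and $\epsilon$ in Theorem 4.6 is open, as is the exponent of $m$ in Theorem 3.1(b). It would also be useful to know whether replay extends to function approximation, where significant states cannot be listed.

## A Algorithm

**Algorithm 2: Pessimistic Replay.** The inputs are the dataset and the seed.

1. For each target $(h,s)$, let $F_h$ be the indicator of $s$. For $t=h-1,\dots,1$, set
$$F_t(s')=\max_{a,b}\,(\widehat P_tF_{t+1}-u_t)(s',a,b)\vee0.$$
*Accept* $(h,s)$ if $F_1(s_1)\ge\theta$.
2. Set $\underline W_{H+1}=\overline W_{H+1}=0$. For $h=H,\dots,1$:
   - Let $\underline Q_h=\underline{\mathcal T}_h\underline W_{h+1}$ and $\overline Q_h=\overline{\mathcal T}_h\overline W_{h+1}$.
   - At accepted states, let $(\widehat\mu_h(s),\widehat\nu_h(s))=\mathrm{Play}_{h,s}(\underline Q_h(s),\overline Q_h(s))$. Let $\underline W_h(s)$ and $\overline W_h(s)$ be the means of $\underline Q_h(s)$ and $\overline Q_h(s)$ under this pair.
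   - At other states, take the first actions and set $\underline W_h(s)=\overline W_h(s)=0$.
3. Output $(\widehat\mu,\widehat\nu)$.

## B Proofs in Section 4.2

The function $\operatorname{smin}$ is monotone and commutes with adding constants. Direct calculation gives
$$\min v\le\operatorname{smin}(v)\le(\min v+\eta\log B)\wedge\max v,\tag{3}$$
$$\langle v,y\rangle+\mathcal R(y)=\operatorname{smin}(v)+\eta\,\mathrm{KL}(y\|y_v).\tag{4}$$
We work on the event of Lemma D.1. Backward induction gives $\underline Q_h\le Q_h$ and $0\le\underline U_h\le U_h\le H-h+1$. Let $\Delta_h=U_h-\underline U_h$.

**Lemma B.1.** For all $\mu$ and $h$, we have $\mathbb E_{\mu,\nu^\eta}\Delta_h(s_h)\le\mathcal E$.

*Proof.* Let $\nu'_t(s)$ be the logit response to $\underline Q_t(s,\tilde\mu_t(s),\cdot)$. Suppressing the state,
$$U_t\le\xi+Q_t(\tilde\mu_t,\nu'_t)+\mathcal R(\nu'_t),\qquad\underline U_t\ge\underline Q_t(\tilde\mu_t,\nu'_t)+\mathcal R(\nu'_t).$$
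Lemma D.1 gives $Q_t-\underline Q_t\le2Hu_t+P_t\Delta_{t+1}$. Subtract and unroll from step $h$. With $\pi=\pi[\mu,\nu',h]$, this gives
$$\mathbb E_{\mu,\nu^\eta}\Delta_h(s_h)\le H\xi+2H\sum_{t\ge h}\mathbb E_\pi u_t.$$

Replacing $\nu'_t$ by a pure action $b$ does not change $d_t^\pi(s)$. Definition 4.3 therefore gives $d_t^\pi(s)\tilde\mu_t(a\mid s)\le C_1d_t^\rho(s,a,b)$ for every $b$. By Lemma D.1 and Cauchy–Schwarz over at most $SK$ nonzero terms,
$$\mathbb E_\pi u_t\le\sum_{s,a}\sqrt{\frac{8SC_1\iota\,d_t^\pi(s)\tilde\mu_t(a\mid s)}{n}}\le S\sqrt{\frac{8C_1K\iota}{n}}.$$
The claim follows since $2\sqrt8\le6$. ∎

**Lemma B.2.** For all $h$ and $s$, we have $\eta\,\mathrm{KL}(\nu_h^\eta(s)\|\widehat\nu_h(s))\le\Delta_h(s)$.

*Proof.* By (4), the left side equals $\underline Q_h(\widehat\mu_h,\nu_h^\eta)+\mathcal R(\nu_h^\eta)-\underline U_h$. The first two terms sum to at most $\max_xQ_h(x,\nu_h^\eta)+\mathcal R(\nu_h^\eta)=U_h$. ∎

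*Proof of Theorem 4.4.* For the max player, (3) gives $\min_b\underline Q_h(\widehat\mu_h,b)\ge\underline U_h-\eta\log B$. Also $\underline Q_h\le r_h+P_h\underline U_{h+1}$. Backward induction and Lemma B.1 yield
$$V_1^{\widehat\mu,*}(s_1)\ge\underline U_1(s_1)-H\eta\log B\ge U_1(s_1)-\mathcal E-H\eta\log B.$$

For the min player, $\mathcal R\ge0$ gives $V_h^{*,\nu^\eta}\le U_h$ by induction. Let $\mu$ be a Markov best response to $\widehat\nu$. By the chain rule and the two lemmas, the trajectory laws satisfy
$$\mathrm{KL}\big(\mathbb P_{\mu,\nu^\eta}\,\|\,\mathbb P_{\mu,\widehat\nu}\big)=\sum_h\mathbb E_{\mu,\nu^\eta}\mathrm{KL}\big(\nu_h^\eta(s_h)\|\widehat\nu_h(s_h)\big)\le H\mathcal E/\eta.$$
Returns lie in $[0,H]$, so Pinsker's inequality gives
$$V_1^{*,\widehat\nu}(s_1)\le U_1(s_1)+H\sqrt{H\mathcal E/(2\eta)}.$$
Subtracting proves the gap bound. With the stated parameters and sample size, $\mathcal E\le2\eta\epsilon^2/(9H^3)$, and each of the three terms is at most $\epsilon/3$.

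It remains to bound the width. At each $(h,s)$, sample $K=\lfloor H^2\log B/(2\xi^2)\rfloor+1$ actions from an exact maximizer. By Hoeffding's inequality, the probability that their empirical distribution loses more than $\xi$ in some column is at most $Be^{-2K\xi^2/H^2}<1$. So some $\xi$-optimal $\tilde\mu$ has supports of size at most $K$.

Let $\rho_h(\cdot\mid s)$ be uniform on all pairs in these rows, together with one pair leading to each possible next state. Every reachable state then has positive probability under $\rho$. Hence $C_1<\infty$, and the width is at most $KB+S$. ∎

*Proof of Proposition 4.5.* Let $w=9\epsilon\le1/2$ and $\alpha=2\eta w\le1/8$. We define two games, indexed by $z_0\in\{w,-w\}$. Step 1 has no reward. At step 2, one state pays $1$ and the other pays $0$, whatever the actions.

Write $z=\nu_1(1)-\nu_1(2)\in[-1,1]$. The three rows reach the paying state with probabilities
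$$\tfrac12+\alpha(z-z_0),\qquad\tfrac12-\alpha(z-z_0),\qquad\tfrac12-\tfrac18\operatorname{sign}(z_0)(z-z_0).$$
These lie in $[1/4,3/4]$, and both games have value $1/2$.

As a function of $z$, the regularizer has derivative $\eta\operatorname{artanh}z$. Since $\eta\operatorname{artanh}w\le\alpha$, some mixture of the first two rows has slope $-\eta\operatorname{artanh}z_0$. Its logit response is $z_0$, where all rows tie, so this mixture is exactly optimal in the regularized game. Let $\tilde\mu$ use it at step 1 and use row 1 at step 2. Let $\rho$ be uniform on the first two rows at step 1 and on row 1 at step 2. Then $C_1\le6$.

If the output has $zz_0\le0$, row 3 shows that its gap is at least $w/8>\epsilon$. A successful learner thus identifies the sign of $z_0$. The covered transition probabilities of the two games differ by $2\alpha w$, so the divergence between their datasets is $O(n\eta^2w^4)$. Pinsker's inequality gives the claim. ∎

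## C Proofs in Section 4.3

Set
$$\kappa=3H\sqrt{\iota/T},\qquad\gamma=\frac{\delta}{8SHT},\qquad\zeta=\frac{\theta_0\delta}{4SH},\qquad\beta=\Big(\frac{\tau}{SH}\Big)^2.$$

**Lemma C.1.** Fix $Q\in[0,H]^{A\times B}$. With probability at least $1-e^{-\iota}-2T\gamma$, the output of $\mathrm{Play}_{h,s}(Q,Q)$ has gap at most $\kappa$ in $Q$, and every maximum in (2) is won by more than $\gamma$.

*Proof.* By the Gumbel-max identity, $\arg\max_a(v_a+g_a)$ equals $a$ with probability $e^{v_a}/\sum_{a'}e^{v_{a'}}$. So the conditional laws $x_t,y_t$ of $a_t,b_t$ are exponential-weights iterates. By Lemma D.2, each player's regret is at most $H\sqrt{\iota T/2}$. Adding the two bounds gives
$$\max_a\sum_tQ(a,b_t)-\min_b\sum_tQ(a_t,b)\le H\sqrt{2\iota T}+\sum_t\big[Q(x_t,b_t)-Q(a_t,y_t)\big].$$
The last sum is a martingale with increments bounded by $H$. By Azuma's inequality, it is at most $H\sqrt{2\iota T}$ with probability at least $1-e^{-\iota}$. Dividing by $T$ gives the gap bound.

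For the margins, condition on the past. Action $a$ wins by more than $\gamma$ exactly when it still wins after $v_a$ is reduced by $\gamma$. This has probability at least $e^{-\gamma}e^{v_a}/\sum_{a'}e^{v_{a'}}$. Summing over $a$ shows that each of the $2T$ comparisons fails with probability at most $1-e^{-\gamma}\le\gamma$. ∎

Call $\omega$ *good for $G$* if no $p_h(s)$ lies in $[\theta,\theta+\zeta)$ and the conclusions of Lemma C.1 hold for $Q_h^\omega(s)$ at every significant $(h,s)$. The matrix $Q_h^\omega(s)$ depends only on $\theta$ and on the Gumbel variables of later steps, so the lemma applies conditionally. The probability that $\omega$ is not good is at most
$$SH\zeta/\theta_0+SH(e^{-\iota}+2T\gamma)\le\delta.$$
Goodness does not involve $\rho$, which is why $\rho$ may depend on the seed. Fix a good seed from now on.

**Lemma C.2.** We have $\mathrm{Gap}(\mu^\omega,\nu^\omega)\le\epsilon/2$ and $\mathrm{Gap}(\pi^\omega(G))\le\epsilon$.

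*Proof.* Let $G'$ be the game that stops, with no further reward, on arrival at an insignificant $(h,s)$. By backward induction, the best-response values against $\mu^\omega$ and $\nu^\omega$ in $G'$ are each within $(H-h+1)\kappa$ of $W_h$. The gap in $G'$ is thus at most $2H\kappa\le\epsilon/4$.

Any strategy pair reaches an insignificant state with probability at most $SH\theta$. Its value in $G$ therefore exceeds its value in $G'$ by an amount between $0$ and $SH^2\theta\le\epsilon/4$. This proves the first bound. The trembles worsen each player's guarantee by at most $\tau H=\epsilon/4$, which proves the second. ∎

Write $C=C(\pi^\omega(G),\rho)$. With probability $\beta$, both players tremble toward a given $(h,s)$. Hence
$$C\,d_t^\rho\ge\beta\,d_t^{\sigma^{h,s}}\quad(t<h),\qquad C\,d_h^\rho(s,a,b)\ge\beta\,p_h(s)\,\mu_h^\omega(a\mid s)\,\nu_h^\omega(b\mid s).\tag{5}$$
The next two lemmas hold on the event of Lemma D.1.

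**Lemma C.3.** If $n\ge32CS^2H^2\iota/(\beta\zeta^2)$, then Algorithm 2 accepts exactly the significant $(h,s)$.

*Proof.* Fix a target. Since $F_{t+1}\in[0,1]^S$,
$$P_tF_{t+1}-2u_t\le\widehat P_tF_{t+1}-u_t\le P_tF_{t+1}.$$
The upper bound gives $F_1(s_1)\le p_h(s)$ by dynamic programming. Unrolling the lower bound along $\sigma^{h,s}$ gives
$$F_1(s_1)\ge p_h(s)-2\sum_{t<h}\mathbb E_{\sigma^{h,s}}u_t.$$
The pair $\sigma^{h,s}$ is deterministic, so its occupancy at each step has at most $S$ nonzero entries. By (5), Lemma D.1 and Cauchy–Schwarz, each expectation is at most $S\sqrt{8C\iota/(\beta n)}$. Thus $p_h(s)-\zeta\le F_1(s_1)\le p_h(s)$. No $p_h(s)$ lies in $[\theta,\theta+\zeta)$, so the claim follows. ∎

**Lemma C.4** (Replay). If in addition $n\ge256CSH^2\iota^2T^3/(\beta\theta_0\gamma^2)$, then $(\widehat\mu,\widehat\nu)=(\mu^\omega,\nu^\omega)$.

*Proof.* At a significant $(h,s)$, let $a_t,b_t$ be the sequences of the selection rule, and call the pairs $(a_i,b_j)$ *selected*. By (5), each selected pair has $d_h^\rho\ge\beta\theta_0/(CT^2)$. Lemma D.1 and the sample size then give
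$$u_h\le\bar u:=\frac{\gamma}{2H^2\lambda T}\qquad\text{on selected pairs.}$$

Let $e_h=2H(H-h+1)\bar u$. We show by backward induction that the strategies agree at step $h$ and that
$$W_h-e_h\le\underline W_h\le W_h\le\overline W_h\le W_h+e_h.\tag{6}$$
Inequality (6) is immediate at step $H+1$, and both claims are immediate at insignificant states.

Assume (6) at step $h+1$, and take a significant state. Lemma D.1 gives $\underline Q_h\le Q_h^\omega\le\overline Q_h$ at *all* action pairs. On selected pairs, both differences are at most $e_{h+1}+2H\bar u=e_h$.

Suppose the learner has reproduced the first $t-1$ rounds of (2). Its score for each row is at most the true score. Its score for $a_t$ involves only selected pairs, so it falls short by at most $\lambda Te_h\le\gamma$. Row $a_t$ won by more than $\gamma$, so it still wins. The same argument with $\overline Q_h$ applies to $b_t$.

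All $T$ rounds are therefore reproduced. The resulting pair is supported on selected pairs, which gives (6) at step $h$. ∎

*Proof of Theorem 4.6.* Lemma C.2 gives the two gap bounds. At each $(h,s)$, a player uses at most $T$ actions from (2) and one from each of the $SH$ trembles. Substituting the parameters, the sample sizes in Lemmas C.3 and C.4 are
$$O\Big(\frac{CS^8H^{12}\iota}{\epsilon^4\delta^2}\Big)\qquad\text{and}\qquad O\Big(\frac{CS^6H^{30}\iota^7}{\epsilon^{13}\delta^2}\Big).$$
Both are at most the stated bound, and the event of Lemma D.1 has probability at least $1-\delta$. ∎

## D Auxiliary Lemmas

**Lemma D.1** (Concentration). With probability at least $1-\delta$, at every $(h,s,a,b)$,
$$\mathrm{TV}(\widehat P_h,P_h)\le u_h\le\sqrt{\frac{8S\iota}{n\,d_h^\rho}}.$$
On this event, for all $V\in[0,H-h]^S$ and with $\mathcal T_hV=r_h+P_hV$,
$$\mathcal T_hV-2Hu_h\le\underline{\mathcal T}_hV\le\mathcal T_hV\le\overline{\mathcal T}_hV\le\mathcal T_hV+2Hu_h.$$

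*Proof.* Fix a tuple and condition on which episodes visit it. Their next states are independent with law $P_h(\cdot\mid s,a,b)$. The first inequality is trivial if $u_h=1$. Otherwise, Hoeffding's inequality and a union bound over sets of states show that it fails with probability at most $2^Se^{-2S\iota}\le e^{-\iota}$.

The second inequality is trivial if $nd_h^\rho<8\iota$. Otherwise, the multiplicative Chernoff bound gives $n_h\ge nd_h^\rho/2$ except with probability $e^{-\iota}$. A union bound over tuples proves the first claim.

At a seen tuple, $\widehat r_h=r_h$ and $|(\widehat P_h-P_h)V|\le Hu_h$. At an unseen tuple, $u_h=1$ and the two estimates equal $0$ and $H-h+1$. Since $\mathcal T_hV\in[0,H-h+1]$, the second claim follows in both cases. ∎

**Lemma D.2** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Let $v_1,\dots,v_T\in[0,H]^J$ and $\lambda>0$, and let $x_t(j)\propto\exp(\lambda\sum_{i<t}v_i(j))$. Then
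$$\max_j\sum_tv_t(j)-\sum_t\langle x_t,v_t\rangle\le\frac{\log J}{\lambda}+\frac{\lambda H^2T}{8}.$$
The corresponding bound for losses follows by replacing $v_t$ with $H-v_t$.
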